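# A short proof of the mistake bound for the kernel-based Perceptron with dynamic memory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Kernel methods; Perceptron; Orthogonal projection; Mistake bound

## Abstract

He and Wu (2012) bounded the number of mistakes of PDM, a kernel Perceptron that limits its memory by incremental and decremental projections. The bound holds for instances of bounded norm in feature space, against any competitor $g$ with $\bar\eta\|g\|<\rho$, where $\bar\eta$ is the larger projection threshold and $\rho$ is the margin of the hinge loss. We prove this bound, with the same constants, in two displayed lines followed by the quadratic formula. The proof adapts Novikoff's argument for the ordinary Perceptron. It needs no distance potential, no auxiliary lemma and no parameter to tune. Separately, and under the same assumptions, we show that the factor $(\rho-\bar\eta\|g\|)^{-2}$ in the bound can be replaced by $6\rho^{-1}(\rho-\bar\eta\|g\|)^{-1}$.

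## 1. Introduction

An online classifier that runs for a long time cannot store everything it has seen. A mistake bound for such a classifier tells us how much accuracy is lost by forgetting.

The kernel version of Perceptron (Rosenblatt, 1958) shows the difficulty. Examples $(x_t,y_t)\in\mathcal X\times\{-1,+1\}$, $t=1,\dots,T$, arrive one at a time. The learner holds a function $f_t$ in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$, starts from $f_1=0$, and predicts $\operatorname{sign}f_t(x_t)$, with any convention at zero. Put

$$z_t=y_tk(x_t,\cdot),\qquad\text{so that}\qquad \langle f,z_t\rangle=y_tf(x_t),\quad \|z_t\|^2=k(x_t,x_t). \tag{1}$$

After a mistake, Perceptron adds $z_t$ to $f_t$ and stores $x_t$ in its support set. Its memory can therefore grow without limit.

Several remedies are known. Crammer, Kandola, and Singer (2003) imposed a budget on the support set. Dekel, Shalev-Shwartz, and Singer (2008) proved a mistake bound under a budget, and Liao, Li, Liao, Hu, and Dang (2023) obtained a tighter one. The Projectron of Orabona, Keshet, and Caputo (2009) replaces a new instance by its projection onto the stored ones when the error is small. He and Wu (2012) allowed old instances to be projected away as well, and called the method Projection with Dynamical Memory (PDM). Following the analysis of Projectron, they proved its mistake bound by tracking $\|f_t-\lambda g\|^2$ for a competitor $g$ and then optimizing $\lambda$.

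For Perceptron itself there is a more direct argument, due to Novikoff (1962). Wang, Khardon, Pechyony, and Jones (2013) and Mohri and Rostamizadeh (2013) used it for the hinge loss, and we borrow from the latter the formulation through the sum of the misclassified examples. Cherkaev, Tai, Phillips, and Srikumar (2019) applied it to a quantized Perceptron on separable data, where the error of an update is subtracted from the margin. These are the closest precedents for our proof.

Our contribution is to observe that this argument gives the whole PDM theorem, including inseparable data. A projection cannot lengthen the hypothesis, so the classical norm estimate is unchanged. The projection errors are then handled together by one triangle inequality. Sections 2 and 3 describe the algorithm, and Section 4 contains the entire proof. Section 5, on which the proof does not depend, compares it with earlier ones and refines the bound.

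## 2. Orthogonal projection

For a finite set $S\subset\mathcal X$, let $P_S$ be the orthogonal projection of $\mathcal H$ onto the span of $\{k(x,\cdot):x\in S\}$, with $P_\emptyset=0$. For every $h\in\mathcal H$, the residual $h-P_Sh$ is orthogonal to $P_Sh$. Hence

$$\|P_Sh\|\le\|h\|. \tag{2}$$

The matrix formulas used to compute $P_S$ play no role below.

## 3. The dynamic memory algorithm

PDM has thresholds $\eta,\eta'>0$ and starts from $f_1=0$ and the support set $S_1=\emptyset$. A correct prediction changes nothing. After a mistake, PDM forms $h=f_t+z_t$ and proceeds as follows.

### 3.1. Incremental step

If $\|h-P_{S_t}h\|\le\eta$, it sets $f_{t+1}=P_{S_t}h$ and $S_{t+1}=S_t$, and the round ends.

### 3.2. Decremental step

Otherwise, among the sets obtained by deleting one instance from $S_t\cup\{x_t\}$, it picks a set $S$ that minimizes $\|h-P_Sh\|$. If this error is at most $\eta'$, it sets $f_{t+1}=P_Sh$ and $S_{t+1}=S$. If not, it sets $f_{t+1}=h$ and $S_{t+1}=S_t\cup\{x_t\}$.

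### 3.3. The combined update

Let $\bar\eta=\max\{\eta,\eta'\}$. After a mistake, $f_{t+1}$ is thus an orthogonal projection of $f_t+z_t$, possibly $f_t+z_t$ itself, and

$$f_t+z_t=f_{t+1}+\delta_t,\qquad \|\delta_t\|\le\bar\eta. \tag{3}$$

We use nothing else about the update.

## 4. The mistake bound

For $\rho>0$ and $g\in\mathcal H$, let $l_t=\max\{0,\rho-y_tg(x_t)\}$ be the hinge loss of $g$ on round $t$, and let $D_\rho=\sum_{t=1}^Tl_t$.

**Theorem 1** (He & Wu, 2012). *Suppose that $k(x_t,x_t)\le R^2$ for all $t$, and let $g\in\mathcal H$ satisfy $\gamma:=\rho-\bar\eta\|g\|>0$. Then the number $M$ of mistakes of PDM satisfies*

$$M\le\frac{\Big(R\|g\|+\sqrt{R^2\|g\|^2+4\gamma D_\rho}\Big)^2}{4\gamma^2}. \tag{4}$$

**Proof.** Let $I$ be the set of the $M$ rounds with a mistake. The hypothesis starts at $0$ and changes only on these rounds. For $t\in I$ we have $\langle f_t,z_t\rangle\le0$, so Eq. (2) gives

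$$\|f_{t+1}\|^2\le\|f_t+z_t\|^2\le\|f_t\|^2+R^2,\qquad\text{whence}\qquad\|f_{T+1}\|\le R\sqrt M. \tag{5}$$

Now sum $\rho-l_t\le\langle g,z_t\rangle$ over $I$, telescope Eq. (3), and apply the Cauchy–Schwarz and triangle inequalities:

$$\rho M-D_\rho\le\Big\langle g,\sum_{t\in I}z_t\Big\rangle=\Big\langle g,\;f_{T+1}+\sum_{t\in I}\delta_t\Big\rangle\le\|g\|\big(R\sqrt M+\bar\eta M\big). \tag{6}$$

Thus $\gamma M-R\|g\|\sqrt M-D_\rho\le0$. Solving this quadratic inequality for $\sqrt M$ gives Eq. (4). □

Eq. (4) is the sharpest form reached by He and Wu, their Eq. (27). Their Theorem 2 states a relaxation of it. To recover that, put $a=R\|g\|/\gamma$ and $d=D_\rho/\gamma$. The right side of Eq. (4) equals $d+\frac12\big(a^2+a\sqrt{a^2+4d}\big)$. Squaring shows that $a\sqrt{a^2+4d}$ is at most $a^2+2d$ and at most $a^2+2a\sqrt d$. Therefore

$$M\le\frac{D_\rho}{\gamma}+\frac{R^2\|g\|^2}{\gamma^2}+\min\left\{\frac{D_\rho}{\gamma},\ \frac{R\|g\|}{\gamma}\sqrt{\frac{D_\rho}{\gamma}}\right\}, \tag{7}$$

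which contains their statement.¹

The proof does not depend on which subspace is chosen. It therefore also covers Projectron and PDMB, the variant of He and Wu that performs the decremental projection whenever a fixed budget is exceeded. For PDMB, take $\bar\eta$ to be any upper bound on the projection errors of the run, again with $\bar\eta\|g\|<\rho$. In fact, Eq. (6) only needs $\bar\eta$ to bound the *average* of $\|\delta_t\|$ over $I$. Wang, Crammer, and Vucetic (2010) found a similar dependence on the average error for budgeted Pegasos.

¹ In the copy we consulted, the condition on $g$ reads $\|g\|<\eta/\sqrt T$, and the first $R$ of Eq. (4) is missing. We treat both as misprints. Optimizing $\lambda$ in the original argument produces that $R$ and requires $\gamma>0$. Without $\gamma>0$, the stated bound $2D_\rho/\gamma+R^2\|g\|^2/\gamma^2$ can be negative: take $T=R=\rho=\|z_1\|=1$, $\eta=\eta'=10$ and $g=-z_1$.

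## 5. Further analysis

### 5.1. Comparison with earlier proofs

The original proof distinguishes four kinds of update and estimates the change of $\|f_t-\lambda g\|^2$ with a separate lemma. A projection can increase this potential, so a correction term must be expanded and bounded on each round. Finally $\lambda$ is tuned. These steps disappear in Section 4, because Eq. (5) measures distance from the origin, which lies in every subspace onto which PDM projects.

Little more can be removed, since Theorem 1 contains the classical hinge-loss bound for Perceptron. To see this, fix the examples and consider the distances from the Perceptron iterates to the spans of subsets of $\{z_1,\dots,z_T\}$. There are finitely many. When $\bar\eta$ is below all the nonzero ones, induction on $t$ shows that PDM and Perceptron have the same hypotheses. Letting $\bar\eta\to0$ gives Eq. (4) for Perceptron with $\gamma=\rho$. To the standard proof of that special case, Section 4 adds only Eq. (2) and the triangle inequality.

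### 5.2. Tightness of the bound

Suppose $\bar\eta\le R$. Take an instance $x$ with $k(x,x)=\bar\eta^2$, give it a label on which the zero hypothesis errs, and present this example $T$ times. Projecting $z_1$ to zero costs exactly $\bar\eta$, so one of the two steps of PDM does so. The hypothesis stays at zero, and $M=T$.

For $g=cz_1/\bar\eta$ with $0\le c\le\rho/\bar\eta$, we have $\|g\|=c$ and $D_\rho=\gamma T$. If $c<\rho/\bar\eta$, then $M=D_\rho/\gamma$ for every $T$, so the leading term of the bound is attained. If $c=\rho/\bar\eta$, then $D_\rho=0$ while $M$ is arbitrarily large. The condition $\gamma>0$ therefore cannot be dropped.

### 5.3. A sharper bound for small $\gamma$

Eq. (6) allows every residual to point along $g$. But $\delta_t$ is orthogonal to $f_{t+1}$, so this is impossible once the hypothesis has turned toward $g$. Taking this into account removes the factor $\gamma^{-2}$.

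**Proposition 2.** *Under the assumptions of Theorem 1, put $b=\bar\eta\|g\|$ and $J=\int_0^1\big(\rho-b\sqrt{1-u^2}\big)^{-1}du$. Then $J\le1/\gamma$,*

$$M\le\frac{D_\rho}{\gamma}+JR\|g\|\sqrt M,\qquad\text{and}\qquad M\le\frac{2D_\rho}{\gamma}+\frac{6R^2\|g\|^2}{\rho\gamma}. \tag{8}$$

**Proof.** Put $F=R\|g\|\sqrt M$. If $F=0$, the first bound in Eq. (8) follows from Eq. (6). Otherwise let $u_t=\langle g,f_t\rangle/F$. The recursion in Eq. (5) gives $\|f_t\|\le R\sqrt M$ for all $t$, so $|u_t|\le1$.

For $t\in I$, the vectors $\delta_t/\bar\eta$ and $f_{t+1}/(R\sqrt M)$ are orthogonal and have norm at most one. Bessel's inequality then gives $\langle g,\delta_t\rangle\le b\sqrt{1-u_{t+1}^2}$. On $[-1,1]$, define $\psi(u)=\rho-b\sqrt{1-\max\{u,0\}^2}$. This function is nondecreasing and at least $\gamma$. By Eq. (3),

$$F(u_{t+1}-u_t)=\langle g,z_t\rangle-\langle g,\delta_t\rangle\ge\psi(u_{t+1})-l_t.$$

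Since $1/\psi$ is nonincreasing, for either order of $u_t$ and $u_{t+1}$ we have

$$F\int_{u_t}^{u_{t+1}}\frac{du}{\psi(u)}\ge\frac{F(u_{t+1}-u_t)}{\psi(u_{t+1})}\ge1-\frac{l_t}{\gamma}.$$

Sum over $I$. The integrals telescope from $u_1=0$ to $u_{T+1}\le1$, so $FJ\ge M-D_\rho/\gamma$. This is the first bound.

On $[0,1]$ we have $\rho-b\sqrt{1-u^2}\ge\gamma+bu^2/2$. Hence $J\le1/\gamma$ and, if $b>0$,

$$J\le\int_0^\infty\frac{du}{\gamma+bu^2/2}=\frac{\pi}{\sqrt{2\gamma b}}.$$

As $\rho=\gamma+b$, it follows that $\rho\gamma J^2\le1+\pi^2/2<6$. Inserting $JR\|g\|\sqrt M\le\frac12\big(M+J^2R^2\|g\|^2\big)$ into the first bound gives the second. □

## 6. Conclusions

The mistake bound of PDM, for bounded instances and competitors with $\bar\eta\|g\|<\rho$, follows from Novikoff's argument with no loss in the constants. Two properties of the memory control suffice: it never lengthens the updated hypothesis, and it moves it by at most $\bar\eta$. Using the orthogonality of the residual as well improves the bound for competitors whose norm is close to $\rho/\bar\eta$.
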